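# An Approximation Scheme with the Optimal Accuracy Exponent for a Quadratic Euclidean 2-Clustering Problem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A set of $N$ points of $\mathbb R^q$ is to be split into two clusters of prescribed sizes with the least total squared distance to the cluster centers. One center is the origin, and the other is the centroid of its cluster. For fixed $q$, the scheme of Kel'manov and Khandeev finds a $(1+\varepsilon)$-approximate solution in $O(N^2\varepsilon^{-q/2})$ time. For all fixed $q\ge4$ and $\gamma>0$, a randomized scheme with running time $O(N+\varepsilon^{-(q-1)/2-\gamma})$ is constructed. The exponent $(q-1)/2$ is proved to be the best possible under the Strong Exponential Time Hypothesis. Faster schemes are also obtained for $q=2$ and $q=3$.

**Keywords:** 2-clustering with a given center, longest vector sum, fixed dimension, approximation scheme, Macbeath regions, conditional lower bound.

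## INTRODUCTION

This paper concerns minimum sum-of-squares 2-clustering with a given center and given cluster sizes. Our aim is to determine how the time needed to solve it grows with the required accuracy when the dimension is fixed.

The problem arises when a known number of noisy observations contain the same unknown signal and the others contain only noise. It is strongly NP-hard. Kel'manov and Khandeev [1] showed that it has no fully polynomial-time approximation scheme (FPTAS) unless P = NP, and they constructed an FPTAS for every fixed dimension.

Their scheme reads the whole input at each node of a grid, so its running time is a product of a power of $N$ and a power of $1/\varepsilon$. We show that a grid of one dimension less is enough, and that all its nodes can be processed together in time almost linear in their number, plus time linear in $N$. We also show that, conditionally, no algorithm is substantially faster.

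Section 1 states the problem and the results. The lower bound is proved in Section 2. Section 3 contains the geometric lemmas, and Section 4 presents the algorithm.

## 1. THE PROBLEM, KNOWN RESULTS, AND NEW RESULTS

**Problem 1.** The input is a family $\mathcal Y$ of $N$ points of $\mathbb R^q$ (repetitions are allowed) and a positive integer $M\le N$. Find a subfamily $\mathcal C$ of $M$ points that minimizes
$$S(\mathcal C)=\sum_{y\in\mathcal C}\|y-\bar y(\mathcal C)\|^2+\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2,$$
where $\bar y(\mathcal C)=s(\mathcal C)/M$ and $s(\mathcal C)=\sum_{y\in\mathcal C}y$.

Let $\mathcal C^*$ be an optimal solution, $S^*=S(\mathcal C^*)$, and $V=\|s(\mathcal C^*)\|$. Expanding the squares gives
$$S(\mathcal C)=\sum_{y\in\mathcal Y}\|y\|^2-\frac{\|s(\mathcal C)\|^2}{M}=S^*+\frac{V^2-\|s(\mathcal C)\|^2}{M}.\tag{1.1}$$
For $x\ne0$, let $\mathcal B(x)$ consist of $M$ points with the largest values of $\langle x,y\rangle$, and let $h(x)$ be the sum of these values. Both can be found in $O(N)$ time by linear-time selection. Clearly,
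$$h(x)/\|x\|\le\|s(\mathcal B(x))\|\le V,\tag{1.2}$$
with equalities when $x$ is a positive multiple of $s(\mathcal C^*)$.

In arbitrary dimension, Problem 1 has a 2-approximation algorithm [2] and a PTAS [3]. It can be solved exactly in $O(qN^{q+1})$ time [4]. For fixed $q$, the main theorem of [1] gives a $(1+\varepsilon)$-approximation in $O(N^2\varepsilon^{-q/2})$ time. That scheme was extended to weighted objectives in [5], with a better dependence on $q$ but the same order of growth for fixed $q$.

Sampling methods for size-constrained $k$-means give schemes that are linear in $N$ but exponential in $1/\varepsilon$ [6]. They also give coresets of size polynomial in $1/\varepsilon$ [7], but scanning a coreset at each grid node increases the exponent of $1/\varepsilon$. A grid of directions was used in [8] to approximate $V$. By (1.1), however, a small relative error in $V$ need not give a small relative error in $S^*$. For the related longest vector sum problem, recent lower bounds under the Exponential Time Hypothesis show that the exponents must grow with the dimension (see [9, 10] and the concurrent work discussed in [9]). These bounds do not determine the exponents.

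Put
$$d=q-1,\qquad \alpha=\frac{2q}{q+2},\qquad \sigma=\max\{d/2,\ \alpha\}.$$
Thus $\sigma=(q-1)/2$ for $q\ge4$, while $\sigma=6/5$ for $q=3$ and $\sigma=1$ for $q=2$.

Our main result (Theorem 2) is a randomized scheme with running time $O(N+\varepsilon^{-\sigma-\gamma})$, for every fixed $\gamma>0$ and all values of $M$. Theorem 1 shows that, for $q\ge3$, an exponent below $(q-1)/2$ would refute the Strong Exponential Time Hypothesis. The exponent is therefore determined for all $q\ge4$. As a by-product, we obtain a deterministic FPTAS with running time $O(N\varepsilon^{-(q-1)/2})$.

Throughout, $q\ge2$, and hidden constants may depend on $q$ and on other parameters declared fixed. Arithmetic operations, roots, rounding, and drawing a random integer have unit cost (see also Remark 2). We write $t_+=\max\{t,0\}$.

## 2. NONEXISTENCE OF FASTER SCHEMES

We use the randomized form of the Strong Exponential Time Hypothesis (SETH) [11]. It states that, for each $\delta>0$, there is a $k$ such that no bounded-error algorithm decides the satisfiability of $k$-CNF formulas with $v$ variables in $O(2^{(1-\delta)v})$ time.

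First we express satisfiability by conditions on linear forms with bounded coefficients.

**Lemma 1.** *Fix $k$, $d$, and $\delta>0$. There is a constant $K$ with the following property. From a $k$-CNF formula with $v$ variables, one can construct a number $B=2^\ell$ with $v/d\le\ell\le(1+\delta)v/d+O(1)$ and $r=v^{O(1)}$ conditions*
$$\langle a_c,x\rangle\in T_c,\qquad c=1,\dots,r,\tag{2.1}$$
*that have a common solution $x\in\mathbb Z^d$ if and only if the formula is satisfiable. Here $0\ne a_c\in\{0,\dots,K\}^d$ and $T_c\subseteq\{0,\dots,dKB\}$. For each $i$, one of the conditions has the form $x_i\in T_c\subseteq[0,B)$. The construction takes $Bv^{O(1)}$ time.*

**Proof.** Choose a large constant $u$ and $dk$ distinct large constant primes $\pi_{it}$, where $i\le d$ and $t\le k$. Write integers in base $D=2^{u+d}$, and let $B$ be a power of $D$. Call $x_i\in[0,B)$ *valid* if all its digits are less than $2^u$ and its $j$th digit is zero whenever $j$ is divisible by one of $\pi_{i1},\dots,\pi_{ik}$. Each remaining digit stores $u$ Boolean variables. If $u$ and the primes are large enough, all variables fit into $d$ valid numbers with $\ell$ as stated. The first $d$ conditions express validity.

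Consider a clause whose $t$th variable is stored in digit $j_t$ of $x_{i_t}$. By the Chinese remainder theorem, there are bounded integers $s_1,\dots,s_d\ge0$ such that, for all $i$ and $t$,
$$s_i\equiv j_t\pmod{\pi_{it}},\qquad s_{i'}\equiv0\pmod{\pi_{it}}\quad(i'\ne i).$$
Take $a_c=(D^{s_1},\dots,D^{s_d})$. For valid $x_1,\dots,x_d$, no carries occur in the sum $\langle a_c,x\rangle$. The digit of this sum in position $j_t+s_{i_t}$ receives from $x_i$ the digit in position $j_t+s_{i_t}-s_i$. For $i\ne i_t$, this position is divisible by $\pi_{it}$, so the contribution is zero.

Hence every variable of the clause can be read from $\langle a_c,x\rangle$. Let $T_c$ consist of the numbers for which the values read satisfy the clause. ∎

**Theorem 1.** *Fix $q\ge3$ and $\gamma\in(0,1)$. Under SETH, no algorithm finds a $(1+\varepsilon)$-approximate solution of Problem 1 with probability at least $2/3$ in*
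$$O\big((N+\varepsilon^{-1/2})^{q-1-\gamma}\big)$$
*time, even for distinct points with integer coordinates of $O(\log N)$ bits. In particular, running time $O(N+\varepsilon^{-b})$ is impossible for $b<(q-1)/2$.*

**Proof.** As in [9], we encode the instance in a small perturbation of a support function. Fix $k$ and a small $\delta>0$, apply Lemma 1, and put
$$\rho=2^{-\lceil\delta\ell\rceil},\qquad \Delta=\rho/B,\qquad \beta=\rho\Delta^2,\qquad \varepsilon=\rho\beta.$$
Asymptotic notation refers to $v\to\infty$. Note that $r\rho\to0$.

Fix an integer $p>2+2/\delta$, so that $\rho^{p+1}=o(\beta)$. We may assume that $K\ge p$. Let $\mathcal K=\{-K,\dots,K\}^d\setminus\{0\}$. By symmetry, $\lambda\sum_{a\in\mathcal K}\langle a,z\rangle^2=\|z\|^2$ for a rational constant $\lambda>0$.

For $1\le j\le p$, the powers $\langle a,z\rangle^j$, $a\in\mathcal K$, span the forms of degree $j$. Indeed, a linear functional annihilating them yields a polynomial in $a$ of degree at most $K$ that vanishes on $\{-K,\dots,K\}^d$, so the functional is zero. Taylor's formula therefore gives, for $\|z\|=O(\rho)$,
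$$\sqrt{1+\|z\|^2}=1+\sum_{a\in\mathcal K}\Big(\frac\lambda2\langle a,z\rangle^2+R_a(\langle a,z\rangle)\Big)+o(\beta).\tag{2.2}$$
Here the $R_a$ are fixed rational polynomials with no terms of degree below four.

Let $w=1/(4dK)$ and
$$\chi_c(t)=\sum_{j\in T_c}\big(1-(t-j)^2/w^2\big)_+^3.$$
This function takes values in $[0,1]$, equals 1 on $T_c$, and has two bounded continuous derivatives. Suppose that $\chi_c(\langle a_c,x\rangle)>0$ for all $c$ at a real point $x$. Then every coordinate of $x$ is within $w$ of an integer. Since $w+dKw<1$, the nearest integer point satisfies (2.1).

Define
$$\psi_a(t)=\frac\lambda2t^2+R_a(t)+\beta\sum_{c:\,a_c=a}\chi_c(t/\Delta).$$
On any interval $|t|=O(\rho)$, we have $\psi_a''=\lambda+o(1)$, so $\psi_a$ is convex there. Also $\psi_a,\psi_a'=O(\rho)$.

Let $l_0,l_1,\dots$ be the tangents to $\psi_a$ at the consecutive points of $\Delta\mathbb Z\cap[-dK\rho,dK\rho]$. Their maximum is $\hat\psi_a=l_0+\sum_j(l_j-l_{j-1})_+$, and the coefficients of $l_j-l_{j-1}$ are $O(\Delta)$. Consequently,
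$$F(z):=1+\sum_{a\in\mathcal K}\hat\psi_a(\langle a,z\rangle)=\langle g_0,(1,z)\rangle+\sum_{i=1}^n\langle g_i,(1,z)\rangle_+,$$
where $n=\Theta(B)$, $g_0=(1,0,\dots,0)+O(\rho)$, and $\|g_i\|=O(\Delta)$ for $i\ge1$. By convexity and (2.2), for $\|z\|=O(\rho)$,
$$F(z)\le\sqrt{1+\|z\|^2}+\beta\sum_{c}\chi_c(\langle a_c,z/\Delta\rangle)+o(\beta).\tag{2.3}$$
If $z/\Delta\in\{0,\dots,B-1\}^d$, then (2.3) holds with equality.

Let $\mathcal Y$ consist of $g_1,\dots,g_n$, of $n$ zero vectors, and of $n$ copies of $g_0/n$. Set $M=2n$. For $\|z\|=O(\rho)$, at most $M$ of the values $\langle y,(1,z)\rangle$ are positive and at least $M$ are nonnegative. Hence $h((1,z))=F(z)$.

In particular, $V\ge F(0)=1-o(1)$. Every subset sum lies within $O(\rho)$ of the segment $[0,g_0]$. Thus $s(\mathcal C^*)$ is a positive multiple of some $(1,z)$ with $\|z\|=O(\rho)$. Now (1.2), (2.3), and $r\rho^2\to0$ give
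$$V\ge1+r\beta-o(\beta)\quad\text{or}\quad V\le1+(r-1)\beta+o(\beta),$$
according as the formula is satisfiable or not.

Next, $S^*\le\sum_y\|y\|^2=O(1/n)$. By (1.1), a $(1+\varepsilon)$-approximate solution $\mathcal C$ has $V^2-\|s(\mathcal C)\|^2=O(\varepsilon)=o(\beta)$. Comparing $\|s(\mathcal C)\|$ with $1+(r-\frac12)\beta$ therefore decides satisfiability.

This test remains correct if each point is moved by at most $\varepsilon/n$. We may thus move the points to distinct nodes of a lattice with step $\Theta(\varepsilon/n^2)$ and rescale, which gives integer coordinates of $O(\log N)$ bits.

The reduction takes $Bv^{O(1)}$ time, and $N+\varepsilon^{-1/2}=O(B^{1+2\delta})$. The assumed algorithm would decide satisfiability in time
$$v^{O(1)}\Big(2^{(1+\delta)v/d}+2^{(1+\delta)(1+2\delta)(1-\gamma/d)v}\Big).$$
Since $d\ge2$, this is $O(2^{(1-\delta)v})$ for a sufficiently small $\delta$ independent of $k$. This contradicts SETH. ∎

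## 3. GEOMETRIC BASIS OF THE SCHEME

The first two lemmas reduce Problem 1 to estimating $h$ on a $d$-dimensional grid. Let $\mathcal C_0$ be the best of the $2q$ solutions $\mathcal B(u)$, where $u$ runs over the coordinate unit vectors and their negatives. Put $U=S(\mathcal C_0)$ and $V_0=\|s(\mathcal C_0)\|$.

**Lemma 2.** *We have $V\le\sqrt q\,V_0$ and $U\le(8q+1)S^*$.*

**Proof.** Let $x^*=\bar y(\mathcal C^*)$. One of the vectors $u$ satisfies $\langle u,x^*\rangle\ge\|x^*\|/\sqrt q$. Then $V_0\ge h(u)\ge V/\sqrt q$.

Pair the points $y\in\mathcal C^*\setminus\mathcal B(u)$ with the points $y'\in\mathcal B(u)\setminus\mathcal C^*$. For one pair, put $t=\|y-x^*\|+\|y'\|$. Since $\langle u,y\rangle\le\langle u,y'\rangle$, we have $\|x^*\|\le\sqrt q\,t$. With the centers kept at $x^*$ and $0$, exchanging $y$ and $y'$ increases the cost by
$$2\langle x^*,y-y'\rangle\le2\|x^*\|^2+2t\|x^*\|\le4qt^2\le8q\big(\|y-x^*\|^2+\|y'\|^2\big).$$
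These increases sum to at most $8qS^*$. Moving the first center to the new centroid does not increase the cost. ∎

If $U=0$ or $V_0=0$, then $\mathcal C_0$ is optimal. Otherwise, take an orthogonal basis $u_1,\dots,u_q$ with lengths in $[1,2]$ and with $u_1$ parallel to $s(\mathcal C_0)$. Put $\rho=\min\{1,3\sqrt{MU}/V_0\}$. A *chart* is a map
$$X(z)=\pm u_i+\rho\sum_{j\ne i}z_ju_j,\qquad z\in Q_0=[-1,1]^d,$$
where $i=1$ if $\rho<1$, and $i$ is arbitrary if $\rho=1$. For a chart $X$, define
$$a_y(z)=\langle y,X(z)\rangle,\qquad \tau_X=6\Big(M\sum_{y\in\mathcal Y}\|\nabla a_y\|_1^2\Big)^{1/2}.\tag{3.1}$$

**Lemma 3.** *Let $0<\xi\le1$, and let $Z$ be a uniform grid on $Q_0$ with step at most $\sqrt\xi$. Suppose that, for each chart $X$ and each $z\in Z$, the value $h(X(z))$ is estimated within $\xi\tau_X$. Let $x=X(z)$ maximize the ratio of the estimate to $\|X(z)\|$. Then $S(\mathcal B(x))\le(1+c_0\xi)S^*$, where $c_0\ge1$ depends only on $q$.*

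**Proof.** Let $y^\perp$ be the component of $y$ orthogonal to $u_1$. Both centers of the solution $\mathcal C_0$ lie on the line $\mathbb Ru_1$, so $\sum_y\|y^\perp\|^2\le U$. Write $s(\mathcal C^*)=\sum_jt_ju_j$.

If $\rho<1$, then $\|s(\mathcal C^*)^\perp\|\le\sqrt{MU}\le\rho V/3$. Hence $|t_1|\ge V/3$ and $|t_j|\le\rho|t_1|$ for $j\ne1$. If $\rho=1$, choose $i$ with the largest $|t_i|$, and note that $\sum_y\|y\|^2=U+V_0^2/M\le10U$.

In both cases, $s(\mathcal C^*)$ is a positive multiple of $X(z^*)$ for some chart and some $z^*\in Q_0$, and every chart satisfies $\tau_X=O(\rho\sqrt{MU})$. By Lemma 2,
$$\tau_X=O(MS^*/V),\qquad V\rho^2=O(MS^*/V).$$

Since $\|X(z)\|\ge1$, the node of $Z$ nearest to $z^*$ gives a direction at angle $O(\rho\sqrt\xi)$ to $s(\mathcal C^*)$. At this node, $h(X(z))/\|X(z)\|\ge V-O(V\rho^2\xi)$. By (1.2), the selected vector $x$ therefore satisfies $\|s(\mathcal B(x))\|\ge V-O(\xi MS^*/V)$. The claim follows from (1.1). ∎

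It remains to estimate, at many points, the sum of the $M$ largest of $N$ affine functions. We do this on regions where such sums are nearly affine.

A *cell* is a nondegenerate parallelepiped $Q=c+P$ in $\mathbb R^d$, where $P=-P$. We write $3Q=c+3P$. The *defect* of a convex function $f$ on $Q$ is
$$\operatorname{def}(f,Q)=\max_{v\in3P}\big(f(c+v)+f(c-v)-2f(c)\big).$$
The maximum is attained at a vertex of $3P$. If $L\le f$ is affine and $L(c)=f(c)$, then
$$0\le f-L\le\operatorname{def}(f,Q)\quad\text{on }3Q.\tag{3.2}$$

The next lemma is a version, for convex functions, of the bound on Macbeath regions due to Arya, da Fonseca, and Mount (see [12, Lemma 2.6]). We give a proof based on the centered sections of Caffarelli [13] and a counting argument in the style of Dudley [14].

**Lemma 4.** *Let $\Phi$ be convex on $\mathbb R^d$, let $\operatorname{def}(\Phi,Q)\le D$ with $D>0$, and let $0<\theta\le1$. Any finite nonempty set $Z\subset Q$ can be covered by $O(\theta^{-d/2}\log(2|Z|))$ cells $R$ with $\operatorname{def}(\Phi,R)\le\theta D$. The cover can be found with $(2/\theta)^{O(1)}$ evaluations of $\Phi$ and $(2/\theta)^{O(1)}|Z|$ further operations, where the exponents depend only on $d$.*

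**Proof.** We may assume that $Q=[-1,1]^d$ and $D=1$. Defects do not change when an affine function is subtracted. By (3.2), we may thus assume that $0\le\Phi\le1$ on $\Omega=[-2,2]^d$. Put $t=\theta/(2d+2)$.

For $z\in Q$ and $p\in\mathbb R^d$, let
$$E_z(y)=\Phi(y)-\Phi(z)-\langle p,y-z\rangle,\qquad G_z=\{y\in\Omega:E_z(y)\le t\}.$$
As a function of $p$, the integral $\int_\Omega(t-E_z(y))_+\,dy$ tends to infinity with $\|p\|$ and has gradient $\int_{G_z}(y-z)\,dy$. Fix a minimizer $p=p(z)$. Then $z$ is the centroid of the convex body $G_z$, so the Minkowski–Radon inequality gives $G_z-z\subseteq-d(G_z-z)$.

Put $K_z=(G_z-z)\cap(z-G_z)$. Then
$$G_z-z\subseteq dK_z,\qquad E_z\ge-dt\ \text{ on }\Omega.\tag{3.3}$$
For $y\in G_z$, the second assertion follows from convexity on the segment from $y$ to $z-(y-z)/d\in G_z$, since $E_z(z)=0$. Outside $G_z$ it is trivial.

Applying (3.3) at unit distance from $z$ in the direction of $p$ gives $\|p\|\le d+1$. Hence $E_z\le d+2$ on the unit ball about $z$. By convexity, $K_z$ contains the ball of radius $t/(d+2)$ about the origin.

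Divide $\mathbb R^d$ into cubes of diameter $2\sqrt t$, and classify the points $z\in Q$ by the cube containing $z+p(z)$. There are $O(\theta^{-d/2})$ classes. For $z,z'$ in one class, with slopes $p,p'$,
$$E_z(z')+E_{z'}(z)=\langle p'-p,z'-z\rangle\le\tfrac14\|z'+p'-z-p\|^2\le t.$$
Thus $E_z(z')\le(d+1)t$. The functions $E_z$ and $E_{z'}$ have the same second differences. For $v\in K_{z'}$, it follows that
$$E_z(z'+v)\le2t+2E_z(z')-E_z(z'-v)\le(3d+4)t.$$
Convexity and (3.3) now give $z'+K_{z'}\subseteq z+CK_z$, where $C=d(3d+4)$. In particular, $z'\in z+CK_z$ and $K_{z'}\subseteq CK_z$. By symmetry, $K_z\subseteq CK_{z'}$.

Fix $z$ in a class, and take a maximal subset of the class whose pairwise differences lie outside $K_z/(8dC)$. Comparing volumes shows that it has $O(1)$ points $z'$. By maximality, the sets $z'+K_{z'}/(8d)$ cover the class.

By John's theorem, there is a symmetric parallelepiped $P$ with $P\subseteq K_{z'}\subseteq dP$. It contains a centered ball of radius proportional to $t$. Round the center and the generating vectors of $z'+P/4$ to a lattice whose step is a sufficiently small constant multiple of $t$. We obtain a cell $R$ with
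$$z'+P/8\subseteq R,\qquad 3R\subseteq z'+P\subseteq G_{z'}.$$
By (3.3), $\operatorname{def}(\Phi,R)\le2t+2dt=\theta$. Thus $O(\theta^{-d/2})$ lattice cells of defect at most $\theta$ cover $Q$.

The algorithm lists all $(2/\theta)^{O(1)}$ lattice cells in $\Omega$, keeps those of defect at most $\theta$, and covers $Z$ by the greedy set cover algorithm. The greedy choice loses a factor $O(\log(2|Z|))$. ∎

From now on, $\Lambda\ge\ln(2N)$ is a parameter, and $\widetilde O$ hides a fixed power of $\Lambda$. The next lemma concerns stratified sampling, a device familiar from the approximation of zonoids [15].

**Lemma 5.** *Let $x_1,\dots,x_W\in\mathbb R$ be divided into groups of at most $g$ numbers, each group lying in an interval of length $\omega$. Independently in each group, replace all numbers by copies of one uniformly chosen member. For each $1\le\nu\le W$, with probability at least $1-4\exp(-\Lambda)$, the sum of the $\nu$ largest numbers changes by at most $5\omega\sqrt{g\nu\Lambda}$.*

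**Proof.** The change never exceeds $\nu\omega$, so assume that $g\Lambda\le\nu$. Let $I$ index $\nu$ largest numbers, let $t$ be the least of them, and put $H=\sum_i(x_i-t)_+$. The original sum is $\nu t+H$.

For the new numbers $x_i'$, let $H'=\sum_i(x_i'-t)_+$. Let $t'$ be the $\nu$th largest new number, and let $\nu'$ count the copies of members of $I$. Then $|t'-t|\le\omega$. The new sum is at most $\nu t+H'$. It is also equal to
$$\nu t'+\sum_i(x_i'-t')_+\ \ge\ \nu t'+H'+\nu'(t-t')\ \ge\ \nu t+H'-\omega|\nu'-\nu|.$$
Hence the change is at most $|H'-H|+\omega|\nu'-\nu|$.

Both $H'$ and $\omega\nu'$ are sums of independent contributions of the groups, and their means are $H$ and $\omega\nu$. After its minimum is subtracted, the contribution of a group $G$ lies in $[0,|G|\omega]$ and vanishes unless the chosen member is in $I$. Each of the two variances is therefore at most $\omega^2\sum_G|G|\,|G\cap I|\le\omega^2g\nu$. By Bernstein's inequality, each deviation exceeds $\omega(\sqrt{2g\nu\Lambda}+g\Lambda)$ with probability at most $2\exp(-\Lambda)$. ∎

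A *system* $(A,m)$ is a multiset $A$ of $n\le N$ affine functions on $\mathbb R^d$ together with an integer $0\le m\le\min\{n,M\}$. It is stored as a list of functions with multiplicities, and its *length* is the length of this list. Elements of $A$ are always counted with multiplicity. Let $f_\nu(z)$ be the sum of their $\nu$ largest values at $z$. This function is convex.

The *levels* of the system are the following integers, where $\mu$ runs over $1,2,4,\dots$:

- $m$ itself;
- $m+\mu$, if $2\mu\le n-m$;
- $m-\mu$, if $2\mu\le m$.

Put $\kappa(\mu)=1+\sqrt{\mu/M}$. The system is *$\tau$-flat* on $Q$ if
$$\operatorname{def}(f_\nu,Q)\le\tau\kappa(|\nu-m|)\quad\text{for every level }\nu.$$
The central step is to show that a flat system can be shortened.

**Lemma 6.** *Let $(A,m)$ have length $l$ and be $\tau$-flat on $Q$, and let $0<\eta\le\tau$. In $\widetilde O(l+(\tau/\eta)^\alpha)$ time, one can construct an affine function $\lambda$ and a random system $(A',m')$, with sums $f'_\nu$, such that:*

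(1) *the length of $(A',m')$ is always $\widetilde O((\tau/\eta)^\alpha)$;*

(2) *$(A',m')$ is always $O(\Lambda^2\tau)$-flat on $Q$;*

(3) *for each fixed $z\in Q$, we have $|f_m(z)-\lambda(z)-f'_{m'}(z)|\le\eta$ with probability at least $1-4N\exp(-\Lambda)$.*

**Proof.** Number the elements $a_1,\dots,a_n$ by decreasing value at the center $c$ of $Q$. Put $L_\nu=a_1+\dots+a_\nu$, so that (3.2) applies to $f_\nu$ and $L_\nu$. Call $a_j$ *upper* if $j\le m$ and *lower* otherwise.

Negating all functions and replacing $m$ by $n-m$ exchanges upper and lower elements and preserves the defects at the levels. In parts (a)–(c), which do not use $m\le M$, we describe the lower side only. The upper side is treated by this symmetry.

(a) *Deletion.* For each level $m+\mu$ with $\mu\ge1$, define the *pivot*
$$p_\mu=(L_{m+\mu}-L_m-\tau)/\mu.$$
By (3.2), $\mu p_\mu\le f_{m+\mu}-f_m$ on $Q$. Hence $p_\mu(z)$ does not exceed the $(m+1)$st largest value at $z\in Q$.

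Delete every lower element that is strictly below some pivot throughout $Q$. Such an element is never among the $m$ largest on $Q$. Symmetrically, the deleted upper elements are always among the $m$ largest. Let $\lambda$ be their sum, and let $m'$ be the number of surviving upper elements. If $f^\circ_\nu$ denotes the sums for the survivors, then
$$f_m=\lambda+f^\circ_{m'}\quad\text{on }Q.\tag{3.4}$$

For a lower survivor, put $e_j(\mu)=\max_{3Q}(a_j-p_\mu)$. The oscillation of an affine function on $Q$ equals its maximum on $3Q$ minus its maximum on $Q$. Since $\max_Q(a_j-p_\mu)\ge0$, we obtain
$$|a_j-p_\mu|\le e_j(\mu)\quad\text{on }Q.\tag{3.5}$$

We claim that every set $I$ of $\mu$ survivors with indices greater than $m+\mu$ satisfies
$$\sum_{j\in I}e_j(\mu)\le2^{d+1}\tau\kappa(\mu).\tag{3.6}$$
Let $v$ be a vertex of $3Q$, and let $\bar a=p_\mu+\tau/\mu$ be the mean of $a_{m+1},\dots,a_{m+\mu}$. Take the members of $I$ with $a_j(v)>\bar a(v)$. In the sum $L_{m+\mu}$, substitute them for equally many of $a_{m+1},\dots,a_{m+\mu}$, choosing those with the smallest values at $v$. The removed values have mean at most $\bar a(v)$. Therefore,
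$$\sum_{j\in I}(a_j(v)-\bar a(v))_+\le f_{m+\mu}(v)-L_{m+\mu}(v)\le\tau\kappa(\mu).$$
Replacing $\bar a$ by $p_\mu$ adds at most $\tau$. Summing over the $2^d$ vertices proves (3.6).

(b) *The survivors form an $O(\tau)$-flat system.* We have $\lambda+f^\circ_{m'}\le f_m$ everywhere, with equality at $c$. This settles the level $m'$.

If $m'+\mu$ is a level, there are at least $2\mu$ lower survivors. Then $m+\mu$ is a level of the original system, and a set $I$ as in (3.6) exists. We have $\lambda+f^\circ_{m'+\mu}\le f_{m+\mu}$ everywhere, while (3.5) and (3.6) give
$$\lambda(c)+f^\circ_{m'+\mu}(c)\ge L_m(c)+\sum_{j\in I}a_j(c)\ge f_{m+\mu}(c)-\tau-2^{d+1}\tau\kappa(\mu).$$
Hence $\operatorname{def}(f^\circ_{m'+\mu},Q)=O(\tau\kappa(\mu))$.

(c) *Buckets.* Assign to each lower survivor a pivot that minimizes $e_j(\mu)$, and denote the minimum by $e_j$. If there are no pivots, there is at most one lower element, and we set it aside.

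Suppose that $W\ge2$ lower survivors have $e_j\ge e$. Take the power of two $\mu$ with $W/4<\mu\le W/2$. Then $m+\mu$ is a level, and at least $\mu$ of these survivors have indices greater than $m+\mu$. By (3.6),
$$We=O(\tau\kappa(W)).\tag{3.7}$$
Taking $W=2$ shows that $e_j=O(\tau)$ with at most one exception, which we set aside.

Round each remaining $e_j$ up to a *radius* of the form $2^i\tau/N$, where $i\ge0$ is an integer. A *bucket* consists of the survivors on one side with the same pivot and radius. There are $O(\Lambda^2)$ buckets. A bucket with $W$ elements and radius $e$ satisfies (3.7); this is immediate when $W=1$ or $e=\tau/N$. Since $\kappa(W)$ increases and $\kappa(W)/W$ decreases, (3.7) implies
$$e\min\{\nu,W\}=O(\tau\kappa(\nu)),\qquad e\sqrt{W\min\{W,M\}}=O(\tau).\tag{3.8}$$

(d) *Sampling.* Let $b$ be a positive integer. Consider a bucket with $W$ elements, pivot $p$, and radius $e$. In coordinates in which $Q=[-1,1]^d$, the $q$ coefficients of each $a_j-p$ lie in $[-e,e]$ by (3.5). Divide $[-e,e]^q$ into $b^q$ equal boxes.

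Split the elements of each box into groups of size $g=\lceil W/b^q\rceil$ and at most one smaller group. The bucket then has at most $2b^q$ groups. Two functions in one group differ by at most $2qe/b$ on $Q$. Independently replace each group by copies of a uniformly chosen member. These copies, taken over all buckets, and the elements set aside form $A'$. Its length is $O(\Lambda^2b^q)$.

Each replaced function changes by at most $2e$ on $Q$, and hence by at most $6e$ on $3Q$. By the first estimate in (3.8), $|f'_\nu-f^\circ_\nu|=O(\Lambda^2\tau\kappa(\nu))$ on $3Q$. Since $m'\le M$, we have $\kappa(\nu)\le2\kappa(|\nu-m'|)$. Together with (b), this proves (2).

Fix $z\in Q$. A bucket with $W\le b^q$ is unchanged. For any other bucket, $g\le2W/b^q$. Apply Lemma 5 to its values at $z$, for every $\nu\le\min\{W,M\}$. By the second estimate in (3.8), the sum of its $\nu$ largest values changes by
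$$O\Big(\frac eb\sqrt{\frac{W\nu\Lambda}{b^q}}\Big)=O\big(\tau\sqrt\Lambda\,b^{-(q+2)/2}\big).$$
There are at most $N$ pairs consisting of a bucket and a value of $\nu$. All these estimates therefore hold with probability at least $1-4N\exp(-\Lambda)$.

The value $f^\circ_{m'}(z)$ is obtained by distributing $m'\le M$ choices among the buckets and the elements set aside, taking the largest values in each, and maximizing over the distributions. The same holds for $f'_{m'}(z)$. The two values thus differ by $O(\tau\Lambda^{5/2}b^{-(q+2)/2})$. Take
$$b=\big\lceil(C\Lambda^{5/2}\tau/\eta)^{2/(q+2)}\big\rceil$$
with a sufficiently large constant $C$. This gives (1) and, by (3.4), also (3).

All steps operate on the list with multiplicities. We sort it, compare each entry with $O(\Lambda)$ pivots, and form the groups by splitting entries. This takes $\widetilde O(l+b^q)$ time. ∎

For the initial system, the logarithmic factors multiplying $N$ can be removed.

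**Lemma 7.** *Let $A$ consist of the functions $a_y$ in (3.1), and let $\tau=\tau_X>0$. Then $(A,M)$ is $\tau$-flat on $Q_0$, and the conclusions of Lemma 6 can be achieved in $O(N)+\widetilde O((\tau/\eta)^\alpha)$ time.*

**Proof.** By the Cauchy–Schwarz inequality, every set $I$ of elements satisfies
$$\sum_{j\in I}\|\nabla a_j\|_1\le\frac\tau6\sqrt{|I|/M}.\tag{3.9}$$
Hence $\operatorname{def}(f_\nu,Q_0)\le\tau\sqrt{\nu/M}$, and the same bound holds for any subfamily of $A$. This proves flatness and replaces part (b) of the preceding proof.

Modify parts (a) and (c) as follows, treating the upper side symmetrically. Set $a_{M+1}$ aside. For $r\ge2$, compare $a_{M+r}$ only with the pivot $p_\mu$ for which $2\mu\le r<4\mu$, and assign it to this pivot if it survives. The required blocks and sums are found without sorting, by linear-time selection on sets of geometrically decreasing size.

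An element assigned to $p_\mu$ has $a_j(0)\le p_\mu(0)+\tau/\mu$. By (3.9),
$$e_j(\mu)\le\tau/\mu+3\|\nabla a_j\|_1+\tau/\sqrt{M\mu}.$$
At most $2\mu$ elements use this pivot. Summing over any $W$ of them and applying (3.9) again gives (3.7).

The radii can be read from a table indexed by $\lceil Ne_j/\tau\rceil=O(N)$, and the boxes are found by rounding. Part (d) is unchanged and takes $O(N+\Lambda^2b^q)$ time. ∎

## 4. THE APPROXIMATION SCHEME

The algorithm alternates two operations. It shortens the current system by Lemma 6, and then uses Lemma 4 to distribute the grid nodes among cells on which the system is flatter. As the cells become more numerous, the systems become shorter. After a constant number of rounds, they are short enough to be evaluated directly. A hierarchy of Macbeath regions was used in a related way in [12] to construct $\varepsilon$-kernels, which approximate the single largest value of a family of linear functions.

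Let $J$ be a positive integer that depends only on $q$ and $\gamma$ and is chosen below. Put $\xi=\varepsilon/c_0$, and take a grid $Z$ as in Lemma 3 with $|Z|=O(\xi^{-d/2})$. Set
$$\zeta=\xi^{-1/(2J)},\qquad \Lambda=\big\lceil\ln\big(24q(J+1)N^2|Z|\big)\big\rceil.$$
For a given chart $X$, put $\tau_j=\tau_X\zeta^{-2j}$ and $\eta=\xi\tau_X/(J+1)$.

**Procedure $\mathcal E$**

*Input:* a depth $j$, a cell $Q$, a system $(A,m)$ that is $\tau_j$-flat on $Q$, an affine function $\varphi$, and a nonempty set $Z'\subseteq Z\cap Q$.

**Step 1.** Apply Lemma 6 (Lemma 7 if $j=0$) with parameters $\tau_j$ and $\eta$ to obtain $(A',m')$ and $\lambda$.

**Step 2.** If $j=J$, report the estimate $\varphi(z)+\lambda(z)+f'_{m'}(z)$ for each $z\in Z'$ and return.

**Step 3.** Let $\Phi=\sum_\nu f'_\nu/\kappa(|\nu-m'|)$, where $\nu$ runs over the levels of $(A',m')$. Apply Lemma 4 to $\Phi$, $Q$, and $Z'$, with $D=c_1\Lambda^3\tau_j$ and $\theta=\tau_{j+1}/D$. Here $c_1$ is a sufficiently large constant.

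**Step 4.** Assign each point of $Z'$ to one cell of the cover that contains it. For each cell $R$ that receives points, call $\mathcal E$ with depth $j+1$, the cell $R$, the system $(A',m')$, the function $\varphi+\lambda$, and these points.

**Algorithm $\mathcal A$**

*Input:* $\mathcal Y$, $M$, and $\varepsilon\in(0,1)$.

**Step 1.** Find $\mathcal C_0$. If $U=0$ or $V_0=0$, output $\mathcal C_0$ and stop.

**Step 2.** Construct the charts and the grid $Z$.

**Step 3.** For each chart $X$, estimate $h(X(z))$ for all $z\in Z$. If $\tau_X=0$, this function is constant and is computed once. Otherwise, call $\mathcal E$ with depth 0, the cell $Q_0$, the system $(\{a_y\},M)$, the function $\varphi=0$, and the set $Z$.

**Step 4.** Choose $x$ as in Lemma 3.

*Output:* $\mathcal B(x)$.

**Theorem 2.** *Fix $q\ge2$ and $\gamma>0$. For every $\varepsilon\in(0,1)$, algorithm $\mathcal A$ returns a feasible solution of Problem 1 that is $(1+\varepsilon)$-approximate with probability at least $1-1/(3N)$. Its worst-case running time is $O(N+\varepsilon^{-\sigma-\gamma})$. For $q\ge4$, this is*
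$$O\big(N+\varepsilon^{-(q-1)/2-\gamma}\big).$$

**Proof.** We first check that every call of $\mathcal E$ has a valid input. At depth 0, this is Lemma 7. A system has $O(\Lambda)$ levels, so Lemma 6(2) gives $\operatorname{def}(\Phi,Q)\le D$ at Step 3. Second differences of convex functions are nonnegative. Therefore, $\operatorname{def}(\Phi,R)\le\tau_{j+1}$ implies that $(A',m')$ is $\tau_{j+1}$-flat on $R$.

Fix a chart and a point $z\in Z$. This point takes part in exactly one call at each depth. The input of that call depends only on earlier random choices. Conditional on these choices, Lemma 6(3) bounds the new error at $z$ by $\eta$, except with probability at most $4N\exp(-\Lambda)$.

A union bound over at most $2q(J+1)|Z|$ events shows that, with probability at least $1-1/(3N)$, every estimate has error at most $(J+1)\eta=\xi\tau_X$. Lemma 3 then gives the approximation guarantee.

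We turn to the running time. A call makes $\widetilde O(\zeta^d)$ recursive calls. Since $J$ is constant, there are $\widetilde O(\zeta^{dj})$ calls at depth $j$. After Step 1, each has a system of length
$$\widetilde O\big((\tau_j/\eta)^\alpha\big)=\widetilde O\big(\zeta^{2\alpha(J-j)}\big).$$
For $j\ge1$, the bound on the length of its input system is larger by a factor $\zeta^{2\alpha}$. One evaluation of $\Phi$ or $f'_{m'}$ requires only sorting the list and forming prefix sums.

By Lemmas 4, 6, and 7, apart from $O(N)$ time at depth 0, a call therefore costs
$$\zeta^{c_2}\,\widetilde O\big(\zeta^{2\alpha(J-j)}+|Z'|\big),$$
where $c_2$ depends only on $q$. The sets $Z'$ at one depth partition $Z$, and $dj+2\alpha(J-j)\le2\sigma J$. The total time is thus
$$O(N)+\zeta^{c_2}\sum_{j=0}^J\widetilde O\big(\zeta^{dj+2\alpha(J-j)}+|Z|\big)=O(N)+\widetilde O\big(\xi^{-\sigma-c_2/(2J)}\big).$$

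Choose $J\ge c_2/\gamma$. The last term becomes $O(\Lambda^{C}\varepsilon^{-\sigma-\gamma/2})$ for a constant $C$. If $N\le\varepsilon^{-2(\sigma+\gamma)}$, then $\Lambda=O(\log(2/\varepsilon))$, and this term is $O(\varepsilon^{-\sigma-\gamma})$. Otherwise, it is $O(\sqrt N\log^C(2N))=O(N)$. ∎

**Remark 1.** If $h(X(z))$ is computed exactly at Step 3 of algorithm $\mathcal A$, Lemmas 2 and 3 alone give a deterministic FPTAS with running time $O(N\varepsilon^{-(q-1)/2})$. For every $q\ge2$, this improves the bound of [1] by a factor $N/\sqrt\varepsilon$.

**Remark 2.** Roots are needed only to choose parameters and weights, where rounding to powers of two affects only constants, and to compare ratios, which can be done by squaring. Every system consists of the original functions $a_y$, and every cell results from at most $J$ changes of coordinates. For integer coordinates of $O(\log N)$ bits, the algorithm can therefore work with rational numbers of $O(\log(2N/\varepsilon))$ bits. Thus Theorems 1 and 2 apply in the same model of computation.

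## CONCLUSIONS

In every fixed dimension $q\ge4$, sum-of-squares 2-clustering with a given center and given cluster sizes admits a randomized $(1+\varepsilon)$-approximation in $O(N+\varepsilon^{-(q-1)/2-\gamma})$ time, for any fixed $\gamma>0$. Under SETH, the exponent $(q-1)/2$ cannot be reduced. The result is asymptotic, and the constants grow rapidly with $q$ and $1/\gamma$.

Two questions remain open. The first is the exact exponent in the smallest dimensions. For $q=3$, our bounds place it between $1$ and $6/5$, and for $q=2$ we have only the upper bound $1$. The second is whether the running time of Theorem 2 can be attained deterministically. Randomness enters only through Lemma 5.
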